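# The Worst-Case Price of Preserving Autocorrelation in Online Ensemble Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**—A combination of ensemble members that minimizes squared error generally fails to reproduce the autocorrelation of the observed series. We determine the worst-case cost of repairing this defect online. The series is scalar, bounded and fixed in advance, but otherwise arbitrary. Forecasts are issued $T$ steps ahead and must asymptotically reproduce its mean square $V$ and its first $K$ sample autocovariances. Let $L$ be the mean squared error of an unconstrained base forecast. For $0<\beta\le2$, we characterize exactly the pairs $(\beta,\gamma)$ for which an expected error of $\beta V+\gamma L+o(1)$ can be guaranteed, and we give one randomized algorithm that attains them all. The characterization yields a *root law*. For $K\ge1$ and $L\le\ell V$, the asymptotic worst-case error is, within absolute constants,
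$$V\cdot\min\{1,\ \min(K,T)^2\,\ell^{1/(K+1)}\}.$$
Thus matching the variance at most doubles the relative error, matching one more lag can take its square root, and matching order $\log(1/\ell)$ lags can destroy almost all skill. The lower bounds hold for stationary processes with a known law, against nonlinear and randomized forecasters.

**Index Terms**—Online learning, ensemble forecasting, autocorrelation, perception-distortion tradeoff.

## 1 Introduction

Ensemble forecasts of rainfall, soil moisture and temperature often drive other models, such as crop or reservoir simulations. These models respond to the persistence of their input as well as to its level. A useful aggregate of the ensemble should therefore be close to the observations and should also fluctuate as they do. Xu et al. [1] motivate their ORION framework by noting that the ensemble mean and median may fail on both counts. ORION learns the member weights from delayed observations and encourages temporal consistency through a Laplacian penalty. Its analysis gives no guarantee on autocorrelation, and it leaves open whether the two goals are compatible.

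Without a time constraint, they are. Blau and Michaeli [2] showed that an estimate can be given the exact distribution of the signal while at most doubling the squared error. A forecaster, however, cannot retract what it has issued. When new data reveal a mistake, a quick correction puts a kink in the forecast series and changes its autocorrelation, whereas a slow correction lets the error grow. Freirich et al. [3] identified this dilemma for known Gauss–Markov models and asked for the cost of temporal consistency.

This paper determines the worst-case cost when consistency is measured by finitely many autocovariances of a bounded scalar series and accuracy by squared error. No model of the data is assumed. With $V$, $L$, $K$ and $T$ as in the abstract, our contributions are as follows.

- We identify the smallest $\gamma$ for which error $\beta V+\gamma L+o(1)$ is compatible with matching lags $0,\dots,K$ on every sequence fixed in advance. It is the supremum of a Szegő-type expression over positive cosine polynomials of degree at most $K$ (Theorem 1).
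- We present a randomized algorithm, CORONA (**COR**relation-preserving **ON**line **A**ggregation), that attains this bound for all $0<\beta\le2$ simultaneously.
- We prove the root law, with matching dependence on $K$, $T$ and $L/V$ (Theorem 2). In particular, no constant-factor guarantee survives once a single nonzero lag must be matched.
- We show that, in the worst case, matching $O(\log(V/L))$ lags forces the forecast to be almost uncorrelated with the truth (Theorem 3).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 develops the algorithm and proves its optimality. Section 5 derives the root law, Section 6 treats special cases and variations, and Section 7 concludes.

## 2 Related Work

### 2.1 Realism versus Accuracy

The static tradeoff was introduced in [2] and solved for squared error and Wasserstein distance in [4]. In meteorology, the Schaake shuffle [5] and ensemble copula coupling [6] restore dependence within a trajectory issued at one time. The penalty in [1] also acts within one forecast window. Our constraint concerns successive forecasts, which are made with different information.

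The closest work is the perceptual Kalman filter [3]. For a known Gauss–Markov model, it optimizes linear causal filters whose output has the law of the signal, and it shows that causality can raise the error substantially. Wildi [7] derives optimal linear predictors with a prescribed lag-one autocorrelation for a given stationary process. Both solve a design problem for a specified model. To our knowledge, neither a model-free guarantee nor the worst-case dependence on the number of lags was known.

### 2.2 Online Learning

Forecasting $T$ steps ahead is a problem with delayed feedback [8], [9], [10]. The regret bounds in these works place no constraint on the autocorrelation of the output. Any of these learners can supply our base forecast.

Several of our tools are classical. The outer loop of CORONA is the reduction of Blackwell approachability [11] to online gradient ascent [12], [13]. Lemma 2 is a variant of Arveson's distance formula [14], familiar from $H^\infty$ estimation [15]. Lemma 4 is an estimate of Cartan type [16], and Lemma 5 uses the conjugate function of a set in the manner of Stein and Weiss [17].

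## 3 Problem Formulation

Fix a lead time $T\ge1$ and a number of lags $K\ge0$. There are $N$ rounds, and $N$ is known. In round $t$, the forecaster receives a *base forecast* $m_t\in[-1,1]$, such as a weighted mean of the ensemble members. It also receives the observation $y_{t-T}$ if $t>T$. It then issues a forecast $\hat y_t\in\mathbb R$ of $y_t\in[-1,1]$. The forecaster may randomize. The sequences $m$ and $y$ are arbitrary but fixed in advance.

All series are anomalies, so moments are taken about zero. Finite vectors are padded with zeros, and $\rho_j(u)=\sum_tu_tu_{t+j}$. Define
$$V=\frac{\|y\|^2}N,\quad L=\frac{\|y-m\|^2}N,\quad D=\frac{\|y-\hat y\|^2}N,\quad M=\max_{0\le j\le K}\frac{|\rho_j(\hat y)-\rho_j(y)|}N .$$
A forecaster is **$K$-faithful** if $\mathbb EM=o(1)$. In all guarantees, $o(1)$ refers to $N\to\infty$ with $K,T$ fixed, uniformly over $m$ and $y$.

**Example 1.** *The persistence forecast $\hat y_t=y_{t-T}$ is $K$-faithful for every $K$, but it ignores the ensemble. The choice $\hat y=m$ has $D=L$, but it is not faithful. We ask how much of the accuracy of $m$ a faithful forecaster can keep.*

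Throughout, $z=e^{i\theta}$ on the unit circle. An integral without limits is taken against $d\theta/2\pi$ on $[-\pi,\pi]$, and $|\Omega|$ is the corresponding measure of a set. For a power series $g$, let $g_T$ be the $T\times T$ lower triangular Toeplitz matrix of its first $T$ coefficients. The map $g\mapsto g_T$ preserves sums and products, and $\|g_T\|$ is at most the sum of the moduli of these coefficients. The symbol $^\top$ denotes transposition without conjugation, and $\operatorname{Im}$ acts entrywise.

## 4 Correlation-Preserving Online Aggregation (CORONA)

### 4.1 Lagrangian Formulation

For a real cosine polynomial $w(\theta)=\sum_{j=0}^Kw_j\cos j\theta$ and a real sequence $u\in\ell^2(\mathbb Z)$, put
$$[u]_w=\sum_{j=0}^Kw_j\rho_j(u)=\int w\,\Big|\sum_tu_tz^t\Big|^2 .$$
Let $\mathcal W_K$ be the set of such polynomials that are strictly positive. For $0<\beta\le2$, write
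$$\beta=2-2\cos\varphi,\qquad 0<\varphi\le\pi/2,\qquad\zeta=e^{i\varphi}.$$
Using the coefficients of $w-1$ as multipliers for the autocovariance constraints gives
$$\begin{aligned}J_{w,\beta}(y,u)&=\|y-u\|^2-\beta\|y\|^2+[u]_{w-1}-[y]_{w-1}\\&=[u]_w-2\langle y,u\rangle-[y]_w+2\cos\varphi\,\|y\|^2.\end{aligned}\tag{1}$$

We reduce the online problem to the response to a single surprise. A **pulse** is a real sequence $\delta\in\ell^2(\mathbb Z)$ that vanishes for $t\le-T$. Its part $\delta_-=(\delta_{1-T},\dots,\delta_0)$ concerns forecasts already issued, and $\delta_+=(\delta_t)_{t\ge1}$ concerns those still to come. For $w\in\mathcal W_K$, define
$$J^*_{w,\beta}(\delta)=\min\{J_{w,\beta}(\delta,u):u\in\ell^2,\ u_t=0\text{ for }t\le0\}.$$
This is a continuous quadratic form in $\delta$. Taking $u=0$ shows that
$$J^*_{w,\beta}(\delta)\le(2-\beta)\|\delta\|^2-[\delta]_w.\tag{2}$$

### 4.2 Optimization

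The worst pulse is found by factorizing the *complex* symbol $w-\zeta$. As a polynomial in $\cos\theta$, it has no root in $[-1,1]$. Each of its linear factors is therefore a multiple of $(1-rz)(1-r/z)$ with $|r|<1$. Hence
$$w-\zeta=Q(z)Q(1/z),\qquad Q(z)=Q(0)\prod_{j=1}^K(1-r_jz),\quad|r_j|<1,\tag{3}$$
where some $r_j$ may be zero. Define
$$\Gamma(w,\beta)=-\frac{\operatorname{Im}(\zeta\,Q_T^\top Q_T)}{\sin\varphi},\qquad\gamma_{K,T}(\beta)=\sup_{w\in\mathcal W_K}\lambda_{\max}\big(\Gamma(w,\beta)\big).\tag{4}$$

**Lemma 1.** *For every $w\in\mathcal W_K$ and every $\delta_-$, we have $\max_{\delta_+}J^*_{w,\beta}(\delta)=\delta_-^\top\Gamma(w,\beta)\delta_-$.*

*Proof.* Write the Toeplitz operator of the form $[\cdot]_w$ on $\{t\ge1-T\}$ as $W=\begin{pmatrix}A&H^\top\\H&B\end{pmatrix}$, according to the split $(\delta_-,\delta_+)$. Since $w>0$, the operator $B$ is positive and invertible. The minimizing $u$ is $B^{-1}\delta_+$, so
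$$J^*_{w,\beta}(\delta)=\delta_-^\top(2\cos\varphi-A)\delta_--2\delta_+^\top H\delta_--\delta_+^\top(B+B^{-1}-2\cos\varphi)\delta_+ .$$
The last operator is at least $\beta I$. Maximizing over $\delta_+$ leaves the matrix
$$2\cos\varphi-A+H^\top(B+B^{-1}-2\cos\varphi)^{-1}H .$$
For $x>0$,
$$2\cos\varphi-x=-\frac{\operatorname{Im}[\zeta(x-\zeta)]}{\sin\varphi},\qquad\frac1{x+x^{-1}-2\cos\varphi}=\frac{\operatorname{Im}[\zeta/(x-\zeta)]}{\sin\varphi}.$$
The matrix is therefore $-\operatorname{Im}(\zeta S)/\sin\varphi$, where $S=A-\zeta-H^\top(B-\zeta)^{-1}H$ is a Schur complement of $W-\zeta$.

Let $\mathbf Q=\begin{pmatrix}Q_T&0\\Y&\mathbf Q'\end{pmatrix}$ be the infinite lower triangular Toeplitz operator of $Q$. By (3), $W-\zeta=\mathbf Q^\top\mathbf Q$ and $\mathbf Q'$ is invertible. Thus
$$S=Q_T^\top Q_T+Y^\top Y-Y^\top\mathbf Q'(\mathbf Q'^\top\mathbf Q')^{-1}\mathbf Q'^\top Y=Q_T^\top Q_T.\qquad\square$$

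It follows that $\gamma_{K,T}(\beta)$ is the smallest constant such that
$$J^*_{w,\beta}(\delta)\le\gamma_{K,T}(\beta)\|\delta_-\|^2\quad\text{for all }w\in\mathcal W_K\text{ and all pulses }\delta.\tag{5}$$
Since $J^*$ is affine and nonincreasing in $\beta$, the function $\gamma_{K,T}$ is convex, lower semicontinuous and nonincreasing. A constant $w$ gives $\Gamma=(2-\beta-w)I$. Hence $\gamma_{K,T}(\beta)\ge2-\beta$, with equality for $K=0$. By (2), $\gamma_{K,T}(2)=0$. For $K\ge1$, finiteness is proved in Lemma 5, independently of the rest of this section.

The next lemma passes from single pulses to arbitrary data.

**Lemma 2.** *Let $R\ge2$ and $n_0=K\lceil6R^2\ln R\rceil$. Let $w\in\mathcal W_K$ satisfy $1/R\le w\le3R$, and let $\gamma\ge\gamma_{K,T}(\beta)$. For every $n$ there is a linear map $X:(m,y)\in\mathbb R^{2n}\mapsto u\in\mathbb R^{n+n_0}$, with $u_t$ depending only on $m_{\le t}$ and $y_{\le t-T}$, such that*
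$$J_{w,\beta}(y,u)\le\gamma\|y-m\|^2+\|y\|^2/R\quad\text{for all }m,y.\tag{6}$$

*Proof.* List the coordinates of $v=(m,y)$ in order of arrival, where $m_s$ arrives in round $s$ and $y_s$ in round $s+T$. Let $q(v,u)$ be the left side of (6) minus the right side.

*Step 1.* Suppose that all coordinates of $v$ arriving before round $\tau$ vanish. We claim that $q(v,u)\le0$ for some $u$ supported on $[\tau,n+n_0]$.

After a shift by $\tau-1$, the sequence $y$ is a pulse $\delta$ with $\|\delta_-\|\le\|y-m\|$. By (5), the minimum of $J_{w,\beta}(y,u)$ over $u$ supported on $[\tau,\infty)$ is at most $\gamma\|y-m\|^2$. If $\tau>n$, the minimizer is zero and the claim follows. Otherwise, restricting the support raises the minimum by $\delta_+^\top B^{-1}\delta_+-\delta_+^\top B'^{-1}\delta_+$, where $B'$ is the corresponding finite section of $B$.

Expand both inverses as $(3R)^{-1}\sum_i(I-B/3R)^i$, with $B'$ in place of $B$ for the second. Since $B$ has bandwidth $K$, the terms with $i\le\lceil6R^2\ln R\rceil$ agree on $\delta_+$. The remaining terms are nonnegative for $B'$. For $B$ they total at most $R\,e^{-2\ln R}\|y\|^2=\|y\|^2/R$. This proves the claim.

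*Step 2.* Call $X$ causal if it has the required dependence. For a positive semidefinite $\Sigma=\sum_iv_iv_i^\top$ of trace one, put $\Phi(X,\Sigma)=\sum_iq(v_i,Xv_i)$. This is linear in $\Sigma$, and it is convex and bounded below in $X$.

If $\Sigma$ is invertible, let the $v_i$ be the columns of its lower triangular Cholesky factor $Z$. Apply Step 1 to $v_i$, with $\tau$ the arrival time of coordinate $i$, and collect the responses as the columns of a matrix $U$. Since $Z^{-1}$ is lower triangular, $X=UZ^{-1}$ is causal, and $\Phi(X,\Sigma)\le0$.

The finite concave function $\inf_X\Phi(X,\cdot)$ is thus nonpositive at invertible $\Sigma$. By concavity along segments toward $I/2n$, it is nonpositive at all $\Sigma$. The set of $\Sigma$ is convex and compact, so the minimax theorem [18] gives $\inf_X\max_\Sigma\Phi\le0$. The infimum is attained because $\Phi(\cdot,I/2n)$ is coercive. Taking $\Sigma$ of rank one gives (6). $\square$

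### 4.3 Algorithm

CORONA learns the multipliers by gradient ascent over blocks of rounds. For large $N$, set $R=\lfloor N^{1/15}\rfloor$ and $n=R^7$, and take $n_0$ from Lemma 2. Each block has $n+n_0+K+T$ rounds. Let $m^b,y^b$ be the data in the first $n$ rounds of block $b$, and let $\hat y^b$ be all its forecasts. With $\lambda(\theta)=\sum_{j=0}^K\lambda_j\cos j\theta$, the payoff of the block is the affine function
$$\mathcal L_b(\lambda,\beta,\gamma)=J_{1+\lambda,\beta}(y^b,\hat y^b)-\gamma\|y^b-m^b\|^2 .$$
It is known when the block ends. Its domain is the compact convex set
$$\mathcal D=\Big\{(\lambda,\beta,\gamma):\sum_j|\lambda_j|\le R,\ \ 1/R\le\beta\le2,\ \ \gamma_{K,T}(\beta)\le\gamma\le R\Big\}.$$

**Algorithm 1: CORONA.** Initialize $(\lambda,\beta,\gamma)=(0,2,0)$. For each complete block $b$:

1. Let $\theta_*$ minimize $\lambda(\theta)$. Set $\mu=\max\{0,-1-\lambda(\theta_*)\}$ and $w=1+\lambda+\mu+1/R$, so that $1/R\le w\le3R$.
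2. Obtain $X$ from Lemma 2 for $(w,\beta,\gamma)$.
3. If $\mu>0$, draw a uniform phase $\omega$ and set $\sigma_t=\sqrt2\cos(\theta_*t+\omega)$ for $1\le t\le n$. Otherwise set $\sigma=0$.
4. Issue $\hat y^b=X(m^b,y^b)+\sigma$ round by round, followed by $K+T$ zeros.
5. Take a gradient ascent step on $\mathcal L_b$ and project onto $\mathcal D$.

After the last complete block, issue zeros.

The sinusoid supplies power at a frequency where the multipliers indicate a shortage. Step 2 is a semidefinite feasibility problem, since a Schur complement turns (6) into a linear matrix inequality in $X$. Step 5 uses the function $\gamma_{K,T}$, which does not depend on the data.

### 4.4 Theoretical Analysis of CORONA

We first turn pulses into hard instances. Let $\delta\neq0$ be a finitely supported pulse, scaled so that $\sum_t|\delta_t|\le1$, and let $\xi_j$, $j\in\mathbb Z$, be independent random signs. The **pulse process** is
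$$y_t=\sum_j\delta_{t-j}\xi_j,\qquad m_t=\sum_{j<t}\delta_{t-j}\xi_j .$$
It is stationary and bounded by one, with $\mathbb EV=\|\delta\|^2$ and $\mathbb EL=\|\delta_-\|^2$. All data available in round $t$ are functions of $\xi_{<t}$, and $m_t=\mathbb E[y_t\mid\xi_{<t}]$.

**Lemma 3.** *On a pulse process, let each $\hat y_t$ be a square integrable function of $\xi_{<t}$ and of independent randomness. Then, for every $w\in\mathcal W_K$,*
$$\mathbb EJ_{w,\beta}(y,\hat y)\ge NJ^*_{w,\beta}(\delta)-O(1).\tag{7}$$
*In particular, every $K$-faithful forecaster has $\liminf\mathbb ED\ge\beta\|\delta\|^2+J^*_{w,\beta}(\delta)$.*

*Proof.* Write $y$ as a finite sum $\sum_j\xi_jy^{(j)}$, where $y^{(j)}$ is $\delta$ shifted by $j$ and restricted to $[1,N]$. For the same indices, put $u^{(j)}=\mathbb E[\xi_j\hat y]$. This vector vanishes for $t\le j$. The remainder $e=\hat y-\sum_j\xi_ju^{(j)}$ is uncorrelated with these signs, so
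$$\mathbb EJ_{w,\beta}(y,\hat y)=\sum_jJ_{w,\beta}(y^{(j)},u^{(j)})+\mathbb E[e]_w .$$
The last term is nonnegative. For $N-O(1)$ indices, $y^{(j)}$ is the entire shifted pulse, and the summand is at least $J^*_{w,\beta}(\delta)$. The other $O(1)$ summands are bounded below by a constant because $w>0$. This proves (7). The second statement follows from the first line of (1). $\square$

The forecaster in Lemma 3 may know $\delta$ and the optimal forecasts at all longer leads, since the latter are also functions of $\xi_{<t}$.

**Theorem 1 (exact tradeoff).** *Let $K\ge0$ and $T\ge1$.*

*(a) CORONA is $K$-faithful, with $\mathbb EM=O(N^{-1/15})$, and*
$$\mathbb ED\le\inf_{0<\beta\le2}\{\beta V+\gamma_{K,T}(\beta)L\}+o(1).$$

*(b) If $0<\beta\le2$ and $\gamma<\gamma_{K,T}(\beta)$, there is a pulse process on which every $K$-faithful forecaster has $\liminf\mathbb ED>\beta\,\mathbb EV+\gamma\,\mathbb EL$.*

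*Hence a $K$-faithful forecaster can guarantee $\mathbb ED\le\beta V+\gamma L+o(1)$ if and only if $\gamma\ge\gamma_{K,T}(\beta)$.*

*Proof.* For (b), Lemma 1 gives $w$ and a pulse with $J^*_{w,\beta}(\delta)>\gamma\|\delta_-\|^2$. By continuity and homogeneity we may truncate and rescale the pulse. Lemma 3 then applies.

For (a), implied constants may depend on $K$ and $T$. Consider one block, condition on the earlier ones, and let $u=X(m^b,y^b)$. If $\mu>0$, then $\mathbb E\sigma=0$ and $\mathbb E\rho_j(\sigma)=(n-j)\cos j\theta_*$. Thus $\mathbb E[\sigma]_{1+\lambda}\le-\mu n+KR$, which also holds if $\mu=0$. By (1),
$$\mathbb EJ_{1+\lambda,\beta}(y^b,u+\sigma)=J_{w,\beta}(y^b,u)+(\mu+1/R)(\|y^b\|^2-\|u\|^2)+\mathbb E[\sigma]_{1+\lambda}.$$
By (6) and $\|y^b\|^2\le n$, the expected payoff at the current iterate is at most $2n/R+KR$. These payoffs total at most $O(N/R)$.

Inequality (6) also gives $\|u\|^2/R\le[u]_w\le8Rn+2\sqrt n\,\|u\|$, so $\|u\|\le4R\sqrt n$. The gradients of $\mathcal L_b$ therefore have norm $O(R^2n)$, while $\mathcal D$ has diameter $O(R)$. With the standard step size, the regret of projected gradient ascent is at most the gradient bound times the diameter times the square root of the number of steps [13]. On every sample path, this is $O(R^3\sqrt{nN})=O(N/R)$. Consequently,
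$$\mathbb E\max_{\mathcal D}\sum_b\mathcal L_b\le O(N/R).\tag{8}$$

The number of rounds whose data are ignored is $N'=O(N(n_0+1)/n+n)=O(N/R^4)$. Restoring these data changes $\rho_j(y)$ and $\|y-m\|^2$ by $O(N')$. It changes $\|y-\hat y\|^2$ by $O(N'+\sqrt{N'}\|\hat y\|)=O(N/R)$, since $\|\hat y\|=O(R\sqrt N)$. The zeros between blocks ensure that $\rho_j(\hat y)=\sum_b\rho_j(\hat y^b)$ for $j\le K$, and likewise for the retained observations. Maximizing over $\lambda$ in (8) now gives
$$\mathbb ED+R\,\mathbb EM\le\min_{(0,\beta,\gamma)\in\mathcal D}(\beta V+\gamma L)+O(1/R).$$
The minimum is at most $2V\le2$, so $\mathbb EM=O(1/R)$.

Finally, let $\beta_R$ be the smallest $\beta$ occurring in $\mathcal D$. Since $\gamma_{K,T}$ is finite, $\beta_R\to0$. Since it is nonincreasing, the minimum exceeds the infimum in (a) by at most $\beta_R$. $\square$

For $K=0$, the guarantee is $2\min\{V,L\}+o(1)$. This is an individual-sequence counterpart of the factor two in [2].

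## 5 The Root Law

In this section $K\ge1$ and $k=\min\{K,T\}$. We show that $\gamma_{K,T}(\beta)^{1/K}$ has order $k^2/\beta$ for small $\beta$.

### 5.1 Preliminary Estimates

**Lemma 4.** *Let $p(z)=p(0)\prod_{j=1}^K(1-r_jz)$ with $p(0)\ne0$ and $|r_j|<1$. For $h>0$, let $\Omega=\{\theta:|p(e^{i\theta})|\le h\}$. Then, for $|z_0|\le1$,*
$$\min\Big\{1,\int_\Omega\frac1{|z_0-e^{i\theta}|}\Big\}\le12\Big(\frac h{|p(z_0)|}\Big)^{1/K}.$$

*Proof.* Denote the left side by $\Lambda$. Let $\nu$ be the measure $|z_0-e^{i\theta}|^{-1}d\theta/2\pi$, restricted to a subset of $\Omega$ of mass $\Lambda$. Put $g_j(\theta)=|1-r_jz_0|/|1-r_je^{i\theta}|$.

We claim that $\nu\{g_j>x\}\le1/x$ for $x\ge2$. This is trivial if $r_j=0$. Otherwise let $d=|1/r_j-z_0|$. The condition $g_j>x$ means $|1/r_j-e^{i\theta}|<d/x$. Since $|1/r_j|>1$, this confines $\theta$ to a set of measure at most $d/2x$. On that set $|z_0-e^{i\theta}|\ge d/2$, which proves the claim.

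It follows that
$$\int\sqrt{g_j}\,d\nu\le\sqrt2\Lambda+\int_0^\infty\min\{\Lambda,x^{-2}\}\,dx\le(2+\sqrt2)\sqrt\Lambda .$$
On $\Omega$, the arithmetic-geometric mean inequality gives $K^{-1}\sum_j\sqrt{g_j}\ge(|p(z_0)|/h)^{1/2K}$. Integrate against $\nu$ and use $(2+\sqrt2)^2<12$. $\square$

Next we separate the modulus and phase in (3). Define
$$\psi=\arg(w-\bar\zeta)\in(0,\pi),\qquad\psi_j=\int\psi\cos j\theta,\qquad\Psi(z)=\frac{\psi_0}2+\sum_{j\ge1}\psi_jz^j .$$
For a suitable sign of $Q$, we have $\log Q(z)+\log Q(1/z)=\log|w-\zeta|-i\psi$. Comparing Fourier coefficients shows that $Q=Pe^{-i\Psi}$, where $P$ has real coefficients, and that
$$G:=|Q(0)|^2=\exp\int\log|w-\zeta| .$$
Write $Q_T\delta_-=a-ib$, with real vectors $a=\cos(\Psi_T)P_T\delta_-$ and $b=\sin(\Psi_T)P_T\delta_-$. Then (4) becomes
$$\delta_-^\top\Gamma\delta_-=-\|a\|^2+\|b\|^2+2\cot\varphi\,\langle a,b\rangle.\tag{9}$$
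For $T=1$, this reads
$$\Gamma=G\,\frac{\sin(\psi_0-\varphi)}{\sin\varphi}.\tag{10}$$
Put $\chi=T\psi_0$, so that $\|\Psi_T\|\le\chi$. If $\chi\le1$, the map $\delta_-\mapsto a$ is invertible, and the power series of the tangent gives
$$b=\tan(\Psi_T)a,\qquad\|\tan\Psi_T\|\le2\chi,\qquad\|\tan\Psi_T-\Psi_T\|\le\chi^3.\tag{11}$$

Finally, the phase is small when $G$ is large. If $w(\theta)\le x$, then (3) shows that $|Q|^2\le x+1$ at one of the points $e^{\pm i\theta}$. Lemma 4 with $z_0=0$ gives $|\{w\le x\}|\le24((x+1)/G)^{1/2K}$. Since $\psi=\int_w^\infty\sin\varphi\,|x-\zeta|^{-2}dx$, we obtain
$$\psi_0\le24\,G^{-1/2K}\int_0^\infty\frac{\sqrt{x+1}\,\sin\varphi}{|x-\zeta|^2}\,dx\le200\,G^{-1/2K}.\tag{12}$$
Here the integral is at most $2\pi$ over $[0,3]$ and at most $2$ over $[3,\infty)$.

### 5.2 Upper Bound

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that $\gamma_{K,T}(\beta)\le(C_0k^2/\beta)^K$ for $0<\beta\le2$.*

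*Proof.* Fix $w\in\mathcal W_K$. We prove the bound once with $T$ and once with $K$ in place of $k$.

*The bound with $T$.* If $\chi\le\sin\varphi/8$, then (9) and (11) give $\delta_-^\top\Gamma\delta_-\le(-1+\frac1{16}+\frac12)\|a\|^2\le0$.

Suppose that $\chi>\sin\varphi/8$. We have $|\langle a,b\rangle|\le2\chi\|Q_T\delta_-\|^2$, by (11) if $\chi\le1$ and trivially otherwise. Also $\|Q_T\|^2\le4^KG$ by (3). Hence (9) and (12) yield
$$\lambda_{\max}(\Gamma)\le\Big(1+\frac{4\chi}{\sin\varphi}\Big)4^KG\le\frac{12\chi}{\sin\varphi}\Big(\frac{400T}\chi\Big)^{2K}\le\frac32\Big(\frac{3200T}{\sin\varphi}\Big)^{2K}.$$
Since $\sin^2\varphi\ge\beta/2$, this has the required form.

*The bound with $K$.* Let $f$ be a bounded analytic function on the disc with real coefficients. Let $u$ be the result of applying the filter $f$ to $\delta_+$, so that $u_t=0$ for $t\le0$. If $Y$ and $Z$ are the Fourier series of $\delta$ and $\delta_+$, then $J_{w,\beta}(\delta,u)-\gamma\|\delta_-\|^2$ is the integral of
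$$w|fZ|^2-2\operatorname{Re}(\bar YfZ)+(2\cos\varphi-w)|Y|^2-\gamma|Y-Z|^2 .$$
For $\gamma>2$, the maximum of this expression over $Y\in\mathbb C$ is
$$|Z|^2\Big(w|f|^2-\gamma+\frac{|\gamma-f|^2}{w+\gamma-2\cos\varphi}\Big).$$
Clearing the denominator shows that it is nonpositive whenever
$$|1-f|^2-(w-1)(1-|f|^2)+|f|^2|w-\zeta|^2/\gamma\le\beta.\tag{13}$$
It thus suffices to satisfy (13) almost everywhere. Set
$$h^2=2K^2+2,\quad\eta^2=\frac\beta{4K^2},\quad\gamma=4h^2\Big(\frac{12\pi}\eta\Big)^{2K},\quad\Omega=\{w\le h^2\}.$$
Since $4h^2\le16^K$, this $\gamma$ has the required form. If $\Omega$ is the whole circle, take $f=1$. Otherwise, for $|z|<1$, define
$$F(z)=\tan\Big(\frac\pi2\int_\Omega\frac{e^{i\theta}+z}{e^{i\theta}-z}\Big),\qquad f=\Big(\frac F{F+\eta}\Big)^K .$$
The argument of the tangent has real part in $[0,\pi/2)$. Hence $\operatorname{Re}F\ge0$ and $|f|\le1$. The coefficients of $f$ are real because $\Omega$ is symmetric.

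Almost everywhere on the circle, that real part equals $\pi/2$ on $\Omega$ and $0$ off $\Omega$. Recall that $\tan(\pi/2+ix)=i\coth x$ and $\tan(ix)=i\tanh x$. Thus $F$ is purely imaginary, with $|F|\ge1$ on $\Omega$. Off $\Omega$, we have $|F(z)|\le\min\{1,\pi\int_\Omega|z-e^{i\theta}|^{-1}\}$. Applying Lemma 4 to the Fejér–Riesz factor $p$ of $w=|p|^2$ gives
$$w|F|^{2K}\le(12\pi)^{2K}h^2\quad\text{off }\Omega.\tag{14}$$
Put $\varepsilon=\eta^2/(\eta^2+|F|^2)$, or $\varepsilon=0$ in the case $f=1$. Because $F$ is imaginary, both $|1-F/(F+\eta)|^2$ and $1-|F/(F+\eta)|^2$ equal $\varepsilon$. Therefore
$$|1-f|^2\le K^2\varepsilon,\qquad\varepsilon\le1-|f|^2\le K\varepsilon .$$

On $\Omega$, we have $\varepsilon\le\eta^2$ and $|w-\zeta|^2\le2h^4$. The left side of (13) is at most $2K^2\eta^2+2h^4/\gamma\le4K^2\eta^2=\beta$.

Off $\Omega$, the inequality $(|F|^2+\eta^2)^K\ge|F|^{2K}+\eta^{2K}$ gives $|f|^2\le(|F|/\eta)^{2K}(1-|f|^2)$. By (14), $w|f|^2\le\gamma(1-|f|^2)/4$. Since $|w-\zeta|^2\le2w^2$, the left side of (13) is at most $(K^2+1-w/2)(1-|f|^2)\le0$. $\square$

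### 5.3 Lower Bound

**Lemma 6.** *There are absolute constants $c_0,\beta_0>0$ with the following property. For $0<\beta\le\beta_0$, put*
$$s=\frac{32\tan\varphi}k,\qquad w=\frac12+\frac12\Big(\frac{|1-z|}s\Big)^{2K}.$$
*Then some finitely supported pulse satisfies $J^*_{w,\beta}(\delta)\ge(c_0k^2/\beta)^K\|\delta_-\|^2>0$.*

*Proof.* A pulse for one lead time is a pulse for every longer one, so we may assume that $T=k\le K$. Comparing coefficients of $z^K$ in (3) gives $G\ge s^{-2K}/2$. By (12), $\chi\le300Ts$. Since $Ts=32\tan\varphi$, we can choose $\beta_0$ so that
$$300Ts\le1,\qquad(300Ts)^3\le Ts/32,\qquad\tan^2\varphi\le2\beta .$$

Choose $\delta_-$ so that $a=(1,\dots,1)$. For $|\theta|\le s$ we have $w\le1$, and hence $\psi\ge\arg(1-\bar\zeta)\ge\pi/4$. On the same arc, $|\sum_{t<T}z^t|^2\ge T^2/2$, where the sum starts at $t=0$. Thus
$$\langle a,\Psi_Ta\rangle=\frac12\int\psi\,\Big|\sum_{t=0}^{T-1}z^t\Big|^2\ge\frac{sT^2}{16}.$$
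By (11), $\langle a,b\rangle\ge sT^2/32=\|a\|^2\tan\varphi$. Now (9) gives
$$\delta_-^\top\Gamma\delta_-\ge\|a\|^2+\|b\|^2=\|Q_T\delta_-\|^2 .$$
The coefficients of $Q(0)/Q$ are dominated in modulus by those of $(1-z)^{-K}$. Therefore
$$\|Q_T^{-1}\|\le G^{-1/2}\binom{K+T-1}K\le G^{-1/2}\,2^{2K-1},$$
and $\lambda_{\max}(\Gamma)\ge2(4s)^{-2K}\ge2(c_0k^2/\beta)^K$ with $c_0=2^{-15}$. Apply Lemma 1 and truncate the maximizing pulse. $\square$

**Theorem 2 (root law).** *There are absolute constants $c,C>0$ such that the following hold for all $K,T\ge1$, with $k=\min\{K,T\}$.*

*(a) CORONA is $K$-faithful and satisfies*
$$\mathbb ED\le\min\big\{2V,\ Ck^2\,V^{K/(K+1)}L^{1/(K+1)}\big\}+o(1).$$

*(b) For every $0<\ell\le1$, there is a pulse process with $\mathbb EL\le\ell\,\mathbb EV$ on which every $K$-faithful forecaster has*
$$\liminf\mathbb ED\ge c\min\{1,\ k^2\ell^{1/(K+1)}\}\,\mathbb EV .$$

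*Proof.* We first show that, for all $V,L\ge0$,
$$\inf_{0<\beta\le2}\{\beta V+\gamma_{K,T}(\beta)L\}\le\min\big\{2V,\ 2C_0k^2V^{K/(K+1)}L^{1/(K+1)}\big\}.\tag{15}$$
The choice $\beta=2$ gives $2V$, and the infimum is zero if $V$ or $L$ is zero. Otherwise take $\beta=C_0k^2(L/V)^{1/(K+1)}$. If $\beta\le2$, Lemma 5 bounds the infimum by $2\beta V$. If $\beta>2$, the bound $2V$ is already smaller. This proves (15), and Theorem 1 gives (a).

For (b), take $w$ and $\delta$ from Lemma 6, and put $\ell'=\|\delta_-\|^2/\|\delta\|^2$. By (1), the quantity $\beta'\|\delta\|^2+J^*_{w,\beta'}(\delta)$ does not depend on $\beta'$. Bound it below by Lemma 6 at $\beta'=\beta$, and above by (5) and (15). This yields
$$(c_0k^2/\beta)^K\,\ell'\le2C_0k^2\,\ell'^{\,1/(K+1)} .$$
Since $k^{2/K}\le3$, it follows that $\ell'^{\,1/(K+1)}\le C_1\beta/k^2$ with $C_1=6C_0/c_0$. Now choose $\beta=\min\{\beta_0,k^2\ell^{1/(K+1)}/C_1\}$. Then $\ell'\le\ell$, and Lemma 3 gives $\liminf\mathbb ED\ge\beta\,\mathbb EV$. $\square$

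The ensemble weights can be learned at the same time. Suppose that a fixed number of members give forecasts in $[-1,1]$, and let $L^*$ be the error of their best fixed convex combination in hindsight. Running $T$ interleaved copies of online gradient descent [8], [13] produces a base forecast with $L\le L^*+o(1)$. Part (a) then holds with $L^*$ in place of $L$. Part (b) applies already to an ensemble with one member.

## 6 Special Cases and Variations

### 6.1 One Lag

For $K=T=1$ the constants are small, and the leading one can be computed.

**Proposition 1.** *We have $\gamma_{1,1}(\beta)\le1/\beta$, and $\beta\gamma_{1,1}(\beta)\to1/4$ as $\beta\to0$. Hence, for $K=T=1$, the infimum in Theorem 1(a) is at most $2\sqrt{VL}$ and is asymptotic to $\sqrt{VL}$ as $L/V\to0$.*

*Proof.* Here $Q$ is linear and $Q(1)/Q(-1)$ has positive real part. Up to an overall sign, and with principal square roots,
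$$Q(0)=a-ib=\tfrac12\Big(\sqrt{w(0)-\zeta}+\sqrt{w(\pi)-\zeta}\Big).$$
For $x\ge0$, write $\sqrt{x-\zeta}=a_x-ib_x$. Then $2a_xb_x=\sin\varphi$ and $2b_x^2=|x-\zeta|-x+\cos\varphi\le1+\cos\varphi$. Maximizing (9) over $a$ gives $\Gamma\le b^2/\sin^2\varphi\le1/\beta$.

Now let $\varphi\to0$. If $a\le\varphi^{-1/2}$, then (9) gives $\Gamma=O(\varphi^{-3/2})$. Otherwise one of the two roots has $b_x\le\varphi^{3/2}$, so $b\le\frac12+o(1)$. In both cases $\Gamma\le(\frac14+o(1))/\beta$. The choice $w(0)=\varphi$, $w(\pi)=\varphi^{-2}$ has $a\sim1/2\varphi$ and $b\to1/2$, and it attains this bound. Optimizing over $\beta$ gives the last statement. $\square$

### 6.2 Many Lags

A forecast that has the correct mean square but is uncorrelated with the observations has error $2V$. Faithfulness can force the error arbitrarily close to this level.

**Theorem 3.** *For every $0<\beta<2$ there is $\kappa>0$ with the following property. For all sufficiently large $K$ and all $T\ge1$, there is a pulse process with $\mathbb EL\le e^{-\kappa K}\,\mathbb EV$ on which every $K$-faithful forecaster has $\liminf\mathbb ED\ge\beta\,\mathbb EV$.*

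*Proof.* It suffices to treat $T=1$. Fix $\alpha\in(\varphi,\pi/2)$ and put
$$g=\frac{|1-z|}{2\sin\alpha},\qquad w=\cos\varphi+g^{2K},\qquad\kappa=\int\log\max\{g,1\}>0 .$$
Then $w-\bar\zeta=g^{2K}+i\sin\varphi$, so $G\ge e^{2\kappa K}\sin\varphi$. As $K\to\infty$, the phase $\psi$ tends to $\pi/2$ for $|\theta|<2\alpha$ and to $0$ for $|\theta|>2\alpha$. Hence $\psi_0\to\alpha$, and (10) gives $\Gamma>2e^{\kappa K}$ for large $K$. By Lemma 1 and (2), some finitely supported pulse satisfies
$$0<2e^{\kappa K}\|\delta_-\|^2\le J^*_{w,\beta}(\delta)\le2\|\delta\|^2 .$$
Lemma 3 completes the proof. $\square$

Together with Theorem 2(a), this shows that at a fixed lead time the worst-case loss of skill occurs when $K$ is of order $\log(V/L)$.

### 6.3 Approximate Matching

The lower bound of Theorem 2 uses only two statistics, and it does not need them to match exactly. For the polynomial in Lemma 6,
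$$2[u]_w=\|u\|^2+s^{-2K}\|\nabla^Ku\|^2,$$
where $\nabla$ is the difference operator. Also $[\delta]_w\le2\|\delta\|^2$ by (2). Suppose that $\mathbb E\|\hat y\|^2$ and $\mathbb E\|\nabla^K\hat y\|^2$ are within a factor $1\pm\eta$ of their values for $y$. Then (1) and (7) give
$$\liminf\mathbb ED\ge(\beta-3\eta)\,\mathbb EV,$$
with $\beta$ as in the proof of Theorem 2(b). A forecaster must therefore pay the root law in its error, or else in the relative misfit of its variance or roughness.

### 6.4 Several Variables

Separate copies of CORONA preserve the autocovariances of several variables, or of the series issued at several leads. Once lagged cross-covariances must also be matched, no error guarantee that vanishes with $L$ is possible. This follows from a stationary version of an example in [3].

Let $T=1$, $y^{(1)}_t=\xi_{t-1}$ and $y^{(2)}_t=\epsilon\xi_t$, where $0<\epsilon\le1$. The conditional mean has total error $\epsilon^2$. Matching all covariances at lags $0$ and $1$ forces
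$$\mathbb E\sum_t\big(\hat y^{(2)}_t-\epsilon\hat y^{(1)}_{t+1}\big)^2=o(N).$$
However, $\hat y^{(2)}_t$ is independent of $\xi_t=y^{(1)}_{t+1}$. The error in the first variable therefore tends to $2$, however small $\epsilon$ is.

## 7 Conclusion

We have determined the worst-case squared-error cost of preserving $K$ autocovariances of a bounded scalar series online. Matching the variance costs at most a factor of two, whereas matching $K\ge1$ further lags takes the $(K+1)$-th root of the relative error. One algorithm attains the exact tradeoff without a model of the data.

These are asymptotic, worst-case results, and a particular data set may be much easier. We have not optimized the convergence rates or the constants of Theorem 2, and we report no experiments. The forecasts of CORONA may also leave the range of the observations. The corresponding tradeoff for quantile loss, which governs the prediction of extremes, remains open.

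## References

[1] J. Xu, P.-N. Tan, J. Zhou, and L. Luo, "Online multi-task learning framework for ensemble forecasting," *TKDE*, vol. 29, 2017.

[2] Y. Blau and T. Michaeli, "The perception-distortion tradeoff," in *CVPR 2018*.

[3] D. Freirich, T. Michaeli, and R. Meir, "Perceptual Kalman filters: Online state estimation under a perfect perceptual-quality constraint," in *NeurIPS 2023*, arXiv:2306.02400.

[4] D. Freirich, T. Michaeli, and R. Meir, "A theory of the distortion-perception tradeoff in Wasserstein space," in *NeurIPS 2021*.

[5] M. Clark, S. Gangopadhyay, L. Hay, B. Rajagopalan, and R. Wilby, "The Schaake shuffle: A method for reconstructing space-time variability in forecasted precipitation and temperature fields," *Journal of Hydrometeorology*, vol. 5, 2004.

[6] R. Schefzik, T. L. Thorarinsdottir, and T. Gneiting, "Uncertainty quantification in complex simulation models using ensemble copula coupling," *Statistical Science*, vol. 28, 2013.

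[7] M. Wildi, "Sign accuracy, mean-squared error and the rate of zero crossings: A generalized forecast approach," arXiv:2601.06547, 2026.

[8] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, vol. 48, 2002.

[9] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey, "Online learning with optimism and delay," in *ICML 2021*.

[10] H. Qiu, E. Esposito, and M. Zhang, "Exploiting curvature in online convex optimization with delayed feedback," in *ICML 2025*.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, 1956.

[12] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," in *COLT 2011*.

[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML 2003*.

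[14] W. Arveson, "Interpolation problems in nest algebras," *Journal of Functional Analysis*, vol. 20, 1975.

[15] B. Hassibi, A. H. Sayed, and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[16] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

[17] E. M. Stein and G. Weiss, "An extension of a theorem of Marcinkiewicz and some of its applications," *Journal of Mathematics and Mechanics*, vol. 8, 1959.

[18] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, 1958.
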